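# Lower Bounds for the Exact and Inexact Cayley Transform Methods for Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai, Chan and Morini proved that their inexact Cayley transform method converges locally with root rate at least $\beta$, the exponent in its inner stopping criterion, when the given eigenvalues are distinct and the Jacobian is nonsingular. We establish limits to this result under the same assumptions. For $1<\beta<2$ and every problem whose matrices do not all commute, the criterion allows residuals for which the root rate is exactly $\beta$ and the convergence is not even Q-linear. The rate $\beta$ is also attained by Krylov inner solvers at two values of $\beta$. QMR attains $3/2$ on a 2-by-2 problem from suitable starting points, and GMRES attains $(1+\sqrt5)/2$ on a 4-by-4 problem from an open set of starting points. For exact inner solves, we show that the worst quadratic quotient factor has order $n^{3/2}$ over a normalized class of $n$-by-$n$ problems on which the factor of Newton's method is bounded.

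**Keywords.** Inverse eigenvalue problem, Cayley transform, inexact Newton method, convergence rate

**AMS subject classifications.** 65F18, 65F10, 65H10.

## 1 Introduction

Recovering a structured matrix from its spectrum is a basic task in control, vibration analysis and Sturm–Liouville theory, see the survey [4]. Our aim is to find out how much the convergence theory of one standard method for this task can be strengthened.

Given real symmetric $n$-by-$n$ matrices $A_0,\dots,A_n$, put
$$A(\mathbf c)=A_0+B(\mathbf c),\qquad B(\mathbf c)=\sum_{j=1}^n c_jA_j .$$
The inverse eigenvalue problem (IEP) asks for $\mathbf c^*\in\mathbb R^n$ such that $A(\mathbf c^*)$ has given eigenvalues $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)^T$. We assume throughout that $\lambda_1<\dots<\lambda_n$, and that the Jacobian $J_*$ of the eigenvalues at $\mathbf c^*$ is nonsingular.

The Cayley transform method, Method III of Friedland, Nocedal and Overton [8], updates approximate eigenvectors instead of recomputing them. Chan, Bai and Morini [3] cautioned that it may not converge quadratically in the quotient sense, and proved that it does so in the root sense. In [2], the same authors stopped the inner iterations early, by a criterion with an exponent $\beta\in(1,2]$. They proved a root rate of at least $\beta$, and their experiments favored $\beta\approx1.5$. Later work includes a globalized inexact method [12], Ulm-like methods [15, 16], and a method without Cayley transforms [1]. The convergence theorems in these papers bound the error from above.

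Three improvements of the theorem in [2] look plausible.

First, the ordinary inexact Newton method with the analogous criterion has *quotient* order at least $\beta$ [5], so one may expect the same here. Theorem 1 rules this out for every $\beta<2$ and every problem whose matrices do not all commute. With suitable admissible residuals, the iterates reach $\mathbf c^*$ and leave it infinitely often, and their root rate is exactly $\beta$.

Second, a Krylov solver does not produce arbitrary residuals. Barring breakdown, it terminates within $n$ steps, while the relative tolerance tends to zero. One may therefore expect the solves to become exact and the rate to be 2. Theorems 2 and 3 show that this can fail. The rate of [2] is attained by QMR at $\beta=3/2$, and by GMRES at $\beta=(1+\sqrt5)/2$, the latter from an open set of starting points. We do not prove attainment by a Krylov solver for other values of $\beta$.

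Third, one may expect exact inner solves to give the quotient estimate of Newton's method, up to a constant. Theorem 4 shows that the quotient factor is finite, but that the best general bound for it is larger by a factor of order $n^{3/2}$.

We recall the algorithms in §2. Arbitrary admissible residuals are treated in §3, Krylov solvers in §4, and exact solves in §5. All statements refer to exact arithmetic.

## 2 The Cayley Transform Methods

We write $\|\cdot\|$ for the 2-norm and $[X,Y]=XY-YX$. The vector of diagonal entries of $M$ is $\operatorname{dg}M$, and $\operatorname{off}M$ is the off-diagonal part of $M$. Let $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$.

**Algorithm II: Inexact Cayley Transform Method** [2]

1. *Given $\mathbf c^0$, let $P_0$ be an orthogonal matrix of eigenvectors of $A(\mathbf c^0)$, ordered by increasing eigenvalue.*
2. *For $k=0,1,\dots$, do:*

   (a) *Set $\mathbf s^k=\operatorname{dg}(P_k^TA(\mathbf c^k)P_k)-\boldsymbol\lambda$.*

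   (b) *Find $\mathbf c^{k+1}$ whose residual $\mathbf r^k=\operatorname{dg}(P_k^TA(\mathbf c^{k+1})P_k)-\boldsymbol\lambda$ satisfies*
   $$\|\mathbf r^k\|\le\|\mathbf s^k\|^\beta/\|\boldsymbol\lambda\|^\beta.\tag{1}$$

   (c) *Define the skew-symmetric matrix $Y_k$, and then $P_{k+1}$, by*
   $$[Y_k,\Lambda]=\operatorname{off}(P_k^TA(\mathbf c^{k+1})P_k),\qquad P_{k+1}=P_k(I+\tfrac12Y_k)(I-\tfrac12Y_k)^{-1}.\tag{2}$$

Step (b) approximately solves a linear system, the Jacobian equation. Its matrix $J_k$ is given by $J_k\mathbf v=\operatorname{dg}(P_k^TB(\mathbf v)P_k)$. The exact method, called **Algorithm I** in [2], is the case $\mathbf r^k=\mathbf 0$.

Let $\mathbf e^k=\mathbf c^k-\mathbf c^*$ and $\epsilon_k=\|\mathbf e^k\|$. We use the following notions from [13, Chap. 9].

**Definition 1** *Suppose $\epsilon_k\to0$. The root rate is the infimum of the $p>1$ with $\limsup_k\epsilon_k^{1/p^k}=1$. The quotient factor $Q_p$ is $\limsup_k\epsilon_{k+1}/\epsilon_k^p$ if $\epsilon_k\ne0$ for all large $k$. It is $0$ if $\epsilon_k=0$ for all large $k$, and $\infty$ otherwise.*

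## 3 Convergence Analysis

An orthogonal change of basis lets us assume $A(\mathbf c^*)=\Lambda$. The signs of the columns of $P_0$ do not affect the iterates. For $\mathbf c^0$ near $\mathbf c^*$ we may thus write $P_k=\exp(X_k)$, with $X_k$ small and skew-symmetric. First-order perturbation theory gives
$$[X_0,\Lambda]=\operatorname{off}B(\mathbf e^0)+O(\epsilon_0^2).\tag{3}$$
Constants implied by $O(\cdot)$ and $\asymp$ may depend on the problem, but not on $k$.

### 3.1 Preliminary Lemmas

For skew-symmetric $X$, define
$$\mathbf h(X)=\operatorname{dg}\big(\exp(-X)\Lambda\exp(X)\big)-\boldsymbol\lambda,\qquad S(X)=\tfrac12[X,[X,\Lambda]],\qquad \mathbf d(X)=\operatorname{dg}S(X).$$
Then
$$\mathbf s^k=J_k\mathbf e^k+\mathbf h(X_k),\qquad \mathbf r^k=J_k\mathbf e^{k+1}+\mathbf h(X_k),\qquad J_k=J_*+O(\|X_k\|),\tag{4}$$
and
$$S(X)_{ij}=\tfrac12\sum_lX_{il}X_{lj}(\lambda_i+\lambda_j-2\lambda_l),\qquad d_i(X)=\sum_lX_{il}^2(\lambda_l-\lambda_i).\tag{5}$$
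Our first lemma is the second-order form of Schur's majorization theorem [10, §4.3].

**Lemma 1** *For every $m$,*
$$\sum_{i\le m}d_i(X)=\sum_{i\le m<j}X_{ij}^2(\lambda_j-\lambda_i).\tag{6}$$
*For small $X$, we have $\mathbf h(X)=\mathbf d(X)+O(\|X\|^3)$ and $\|\mathbf h(X)\|\asymp\|X\|^2$.*

**Proof:** When $d_i$ in (5) is summed over $i\le m$, the terms with $l\le m$ cancel in pairs. This gives (6), and summing (6) over $m$ shows that $\|\mathbf d(X)\|\asymp\|X\|^2$. The rest follows from $\operatorname{dg}[X,\Lambda]=\mathbf 0$ and
$$\exp(-X)\Lambda\exp(X)=\Lambda-[X,\Lambda]+S(X)+O(\|X\|^3).\qquad\square$$

**Lemma 2** *If $X_k$ and $\mathbf e^{k+1}$ are small, then*
$$[X_{k+1},\Lambda]=\operatorname{off}\big(B(\mathbf e^{k+1})+S(X_k)\big)+O\big(\|X_k\|^3+\|X_k\|\epsilon_{k+1}+\epsilon_{k+1}^2\big).\tag{7}$$

**Proof:** By (2) and the last expansion, $W=Y_k+X_k$ satisfies (7) in place of $X_{k+1}$. The Cayley transform in (2) equals $\exp(Y_k)+O(\|Y_k\|^3)$. Moreover,
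$$\exp(X_k)\exp(W-X_k)=I+W+O(\|X_k\|\|W\|+\|W\|^2).$$
Hence $X_{k+1}-W$ is of the order of the remainder in (7). □

**Lemma 3** *If $X_k\neq0$ is small and $\mathbf c^{k+1}=\mathbf c^*$, then $X_{k+1}\ne0$.*

**Proof:** Suppose $P_{k+1}=I$. Then $P_k^T=(I-\frac12Y_k)^{-1}(I+\frac12Y_k)$, and multiplying out gives
$$M\equiv P_k^T\Lambda P_k-\Lambda=(I-\tfrac12Y_k)^{-1}[Y_k,\Lambda](I+\tfrac12Y_k)^{-1}.$$
Both inverses have norm at most 1, and $[Y_k,\Lambda]=\operatorname{off}M$ by (2). Thus $\|M\|_F\le\|\operatorname{off}M\|_F$. It follows that $\mathbf h(X_k)=\operatorname{dg}M=\mathbf 0$, contrary to Lemma 1. □

### 3.2 Convergence Rate of Algorithm II

If $A_0,\dots,A_n$ all commute, they are diagonal. Then $X_k=0$, and (1) and (4) give $\epsilon_{k+1}=O(\epsilon_k^\beta)$. For $\beta<2$, this is the only case in which (1) guarantees a quotient estimate.

**Theorem 1** *Let $1<\beta<2$, and suppose that $A_0,\dots,A_n$ do not all commute. There is $\delta>0$ such that, for every $\mathbf c^0$ with $0<\epsilon_0\le\delta$, residuals satisfying (1) can be chosen so that:*

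*(a) $\mathbf c^k\to\mathbf c^*$ with root rate exactly $\beta$;*

*(b) $\mathbf c^k=\mathbf c^*\ne\mathbf c^{k+1}$ for infinitely many $k$. In particular, $Q_1=\infty$.*

**Proof:** By hypothesis, $\operatorname{off}B(\mathbf v)\ne0$ for some unit vector $\mathbf v$. Choose $\mu\ge1$ and a neighborhood of $(\mathbf e,X)=(\mathbf 0,0)$ in which $\operatorname{off}(P_k^TB(\mathbf v)P_k)\ne0$ and
$$\|J_k^{\pm1}\|\le\mu,\qquad \mu^{-1}\|X_k\|^2\le\|\mathbf h(X_k)\|\le\mu\|X_k\|^2,$$
$$\|X_0\|\le\mu\epsilon_0,\qquad \|X_{k+1}\|\le\mu(\epsilon_{k+1}+\|X_k\|^2).$$
By (1) and (4), the numbers $u_k=\max\{\epsilon_k,\|X_k\|\}$ satisfy $u_{k+1}=O(u_k^\beta)$. Hence, as in [2], for small $\delta$ every admissible sequence stays within $O(\delta)$ of the solution and converges with root rate at least $\beta$.

Call $k$ *regular* if $\epsilon_k>0$ and $\|X_k\|\le\mu(1+\mu^2)\epsilon_k$. The index 0 is regular. At a regular index, $\mathbf h(X_k)=O(\epsilon_k^2)$ and $\|\mathbf s^k\|\ge\epsilon_k/(2\mu)$. Since $\beta<2$, (4) yields a constant $\theta>0$ such that, for small $\delta$, every $\mathbf c^{k+1}$ with $\epsilon_{k+1}\le\theta\epsilon_k^\beta$ satisfies (1). We use two moves.

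*Slow step.* At a regular index, take $\mathbf e^{k+1}=\pm\theta\epsilon_k^\beta\mathbf v$. The two signs give different $Y_k$, hence different $P_{k+1}$. Choose a sign for which $X_{k+1}\ne0$. For small $\delta$ we have $\|X_k\|^2\le\epsilon_{k+1}$, so $k+1$ is regular.

*Visit.* At a regular index with $X_k\ne0$, take $\mathbf c^{k+1}=\mathbf c^*$ and then $\mathbf r^{k+1}=\mathbf 0$. By (4) and Lemma 3,
$$\epsilon_{k+2}\ge\mu^{-2}\|X_{k+1}\|^2>0.$$
Thus $\|X_{k+2}\|\le\mu(1+\mu^2)\epsilon_{k+2}$, and $k+2$ is regular.

Along consecutive slow steps, $\log(1/\epsilon_k)$ grows at most like a constant times $\beta^k$. For $j=1,2,\dots$, we may therefore make one or more slow steps until $\log(1/\epsilon_k)\le(\beta+1/j)^k$, and then make a visit. The visits give (b). For every $p>\beta$, we have $\epsilon_k^{1/p^k}\to1$ along the indices at which the visits begin. This gives (a). □

## 4 Krylov Inner Iterations

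We now let a solver determine the residuals. As in the unpreconditioned experiments of [2], the inner iteration starts from $\mathbf c^k$ and stops at the first iterate satisfying (1). Its initial residual is $\mathbf s^k$, which violates (1) when it is small and nonzero.

The first iterate of GMRES [14] is
$$\mathbf c^k-\alpha\mathbf s^k,\qquad \alpha=\frac{(\mathbf s^k)^TJ_k\mathbf s^k}{\|J_k\mathbf s^k\|^2},\tag{8}$$
and its residual is orthogonal to $J_k\mathbf s^k$. For QMR [7] we make the usual choices: the Lanczos vectors have unit length, and both sequences start from the initial residual. The first two right Lanczos vectors are then orthonormal, so (8) is also the first iterate of QMR.

### 4.1 The Rate 3/2

The idea is to make the error left by the inner solver cancel the nonlinear error in one component. The two components then exchange roles.

**Theorem 2** *Let $1<\beta\le3/2$, $\boldsymbol\lambda=(-1,1)^T$, $\mathbf c^*=\mathbf 0$, and*
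$$A(\mathbf c)=\begin{pmatrix}-1+c_1&(c_1+c_2)/4\\ (c_1+c_2)/4&1-c_2\end{pmatrix}.$$
*There are starting points arbitrarily near $\mathbf c^*$ from which Algorithm II, with QMR or GMRES, converges, takes exactly one inner iteration in every outer iteration, and satisfies*
$$\lim_{k\to\infty}\epsilon_{k+1}/\epsilon_k^{3/2}=1/4 .$$

**Proof:** Here $J_*=\operatorname{diag}(1,-1)$. With $x=X_{12}$, we have $\mathbf d(X)=(2x^2,-2x^2)^T$ and $\operatorname{off}S(X)=0$. Let $\{i,j\}=\{1,2\}$. We say that $(\mathbf e,X)$ has *type $i$* if, for a small $t>0$,
$$e_i=t,\qquad e_j=yt^{3/2},\qquad y\in\mathcal I\equiv[\tfrac1{16},\tfrac14],\qquad |x-t/8|\le t^{5/4}.$$

Apply one outer iteration with (8) to such a state, and mark the new quantities by primes. Put $\sigma=1$ if $i=1$ and $\sigma=-1$ if $i=2$. By (4), up to errors $O(t^2)$,
$$s_i=\sigma t,\qquad s_j=-\sigma yt^{3/2},\qquad (J_k\mathbf s)_i=t,\qquad (J_k\mathbf s)_j=yt^{3/2}.$$
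Hence $\alpha=\sigma+O(t)$, $e_i'=O(t^2)$, and
$$t'\equiv e_j'=2yt^{3/2}+O(t^2),\qquad r_j=-2\sigma yt^{3/2}+O(t^2).\tag{9}$$
Orthogonality of $\mathbf r$ and $J_k\mathbf s$ gives $r_i=2\sigma y^2t^2+O(t^{5/2})$. On the other hand, (4) gives $r_i=\sigma(e_i'+2x^2)+O(t^{5/2})$. Therefore
$$e_i'=\big(2y^2-\tfrac1{32}+O(t^{1/4})\big)t^2.\tag{10}$$

The step satisfies (1), since $\|\mathbf r\|\le(\frac12+o(1))\|\mathbf s\|^{3/2}$ and $\|\boldsymbol\lambda\|^{-\beta}\ge2^{-3/4}>\frac12$. By (7), $x'=t'/8+O(t^2)$, so $|x'-t'/8|\le(t')^{5/4}$. The new state thus has type $j$ whenever
$$y'\equiv e_i'/(t')^{3/2}\in\mathcal I .$$
By (9) and (10), for all small $t$ we have $y'<0$ if $y=\frac1{16}$, and $y'>\frac14$ if $y=\frac14$.

Fix a small $t_0$ and let $\mathbf c^0=(t_0,y_0t_0^{3/2})^T$ with $y_0\in\mathcal I_0\equiv\mathcal I$. By (3), the initial state has type 1. Suppose that, for $y_0$ in a compact interval $\mathcal I_k$, the states up to index $k$ have alternating types, and that $y_k$ maps $\mathcal I_k$ onto $\mathcal I$. Then $y_{k+1}$ is continuous on $\mathcal I_k$ and takes values on both sides of $\mathcal I$. It therefore maps some compact subinterval $\mathcal I_{k+1}$ onto $\mathcal I$.

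Choose $y_0\in\bigcap_k\mathcal I_k$. Then $t_k\to0$. Since $y_{k+1}$ is bounded, (10) forces $y_k\to\frac18$. The limit now follows from (9). □

### 4.2 The Golden Ratio

The starting points in Theorem 2 are specially chosen. In the next example they fill an open set, and the problem is diagonal, so that Algorithm II reduces to restarted GMRES. We study a restart cycle as a nonlinear map, as Embree [6] does. Our formula for the next-to-last residual is of the kind used for normal matrices in [11].

Let $\varphi=(1+\sqrt5)/2$ and
$$K=\begin{pmatrix}1&0&1&1\\0&1&1&1\\1&1&5&0\\1&1&0&5\end{pmatrix},\qquad T=\operatorname{diag}(1,-1,\sqrt2,-\sqrt2),\qquad J=K^{-1/2}TK^{1/2}.$$
The matrix $K$ is positive definite, since the Schur complement of its leading 2-by-2 block has eigenvalues 1 and 5.

**Theorem 3** *Let $1<\beta\le\varphi$, $\boldsymbol\lambda=(1,2,3,4)^T$, and $A(\mathbf c)=\Lambda+\operatorname{diag}(J\mathbf c)$. There is an open set of starting points, with $\mathbf c^*=\mathbf 0$ in its closure, from which Algorithm II with GMRES converges with root rate exactly $\varphi$.*

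**Proof:** We have $P_k=I$, $J_k=J$, $\mathbf s^k=J\mathbf c^k$ and $\mathbf s^{k+1}=\mathbf r^k$. We first study the sequence obtained by always taking three inner steps, and then check that (1) prescribes this choice.

Put $\mathbf z=K^{1/2}\mathbf s$. Three steps produce $\mathbf z'=p(T)\mathbf z$, where $p$ minimizes $(\mathbf z')^TK^{-1}\mathbf z'$ subject to $\deg p\le3$ and $p(0)=1$. A cubic can take arbitrary values at the four eigenvalues of $T$, and it satisfies
$$p(0)=p(1)+p(-1)-\tfrac12p(\sqrt2)-\tfrac12p(-\sqrt2).$$
If no entry of $\mathbf z$ vanishes, the constraint is therefore $\mathbf y^T\mathbf z'=1$ with $\mathbf y$ as below, and the minimizer is
$$\mathbf z'=\frac{K\mathbf y}{\mathbf y^TK\mathbf y},\qquad \mathbf y=\Big(\frac1{z_1},\frac1{z_2},-\frac1{2z_3},-\frac1{2z_4}\Big)^T.$$
This map commutes with the exchange of the first two coordinates.

Let $\mathbf z=\zeta(1,\xi,1+u,1+v)^T$, where $\zeta\xi\ne0$, $uv>0$, and $\vartheta=\max\{|\xi|,|u|,|v|\}$ is small. With $m=\frac12\big(\frac1{1+u}+\frac1{1+v}\big)$,
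$$\zeta\xi K\mathbf y=\Big(\xi(1-m),\ 1-\xi m,\ 1+\xi-\frac{5\xi}{2(1+u)},\ 1+\xi-\frac{5\xi}{2(1+v)}\Big)^T,$$
and $(\zeta\xi)^2\mathbf y^TK\mathbf y=1+O(\vartheta)$. Write $\approx$ for equality up to a factor $1+O(\vartheta)$. After the exchange, $\mathbf z'$ has the same form as $\mathbf z$, with
$$\zeta'\approx\zeta\xi,\qquad \xi'\approx\xi(u+v)/2,\qquad u'\approx-\xi/2,\qquad v'\approx-\xi/2.$$
Thus our assumptions persist, and $\vartheta$ decreases geometrically. The numbers $\eta_k=|u_k+v_k|/2$ satisfy
$$\eta_{k+2}\approx\eta_{k+1}\eta_k,\qquad |\zeta_{k+1}|\approx2|\zeta_k|\eta_{k+1}.$$
Put $q_k=\eta_{k+1}/\eta_k^\varphi$ and $w_k=|\zeta_k|/\eta_{k+2}$. Since $\varphi-1=1/\varphi$,
$$q_{k+1}\approx q_k^{-1/\varphi},\qquad w_{k+1}\approx2w_k.\tag{11}$$

Fix a large $L$. Require in addition that $|\zeta_0|$ be small, that $\frac12<q_0<2$, and that $w_0>L$. These conditions are open. For any small $\zeta_0\ne0$, they hold if $u_0=v_0>0$ is small enough and $\xi_0=2u_0^\varphi$. By (11), $\frac12<q_k<2$ and $w_k>L$ for all $k$. Hence
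$$|\zeta_{k+1}|\le3|\zeta_k|(2\eta_{k+2})^{1/\varphi}\le3(2/L)^{1/\varphi}|\zeta_k|^\varphi .$$
Since $\|\mathbf s^k\|\asymp|\zeta_k|$, the third inner iterate satisfies (1) when $L$ is large.

No earlier iterate does. Indeed, three entries of $\mathbf z/\zeta$ are near 1. By Lagrange interpolation, the values of a quadratic with $p(0)=1$ at the corresponding three eigenvalues cannot all be small. The earlier residual norms are thus at least a fixed multiple of $\|\mathbf s^k\|$.

Finally, $\frac12<q_k<2$ gives $\log(1/\eta_k)\asymp\varphi^k$, and (11) gives $\log w_k=\log w_0+O(k)$. Therefore $\log(1/\epsilon_k)\asymp\varphi^k$. □

### 4.3 Leaving the Solution

A Krylov solver can also produce a single visit of the kind used in Theorem 1.

**Example 1.** Let $1<\beta<2$, $\boldsymbol\lambda=(-1,1,2)^T$, $\mathbf c^*=\mathbf 0$, and, for small $t>0$,
$$A(\mathbf c)=\begin{pmatrix}-1+c_1-c_2&c_3&0\\c_3&1+2c_2&0\\0&0&2+c_3\end{pmatrix},\qquad \mathbf c^0=\begin{pmatrix}t^2+t\\t^2-t\\ \gamma\sigma\end{pmatrix},$$
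where $\gamma=1-t$ and $\sigma=\sqrt{1-\gamma^2}$. The leading block of $A(\mathbf c^0)$ is $t^2I+\gamma R$, where
$$R=\begin{pmatrix}-\gamma&\sigma\\ \sigma&\gamma\end{pmatrix}.$$
This block has eigenvalues $t^2\mp\gamma$ and spectral projectors $\frac12(I\mp R)$. Hence
$$\mathbf s^0=\mathbf c^0,\qquad \mathbf h(X_0)=(t,-t,0)^T,\qquad J_0\mathbf s^0=\mathbf s^0-\mathbf h(X_0)=(t^2,t^2,\gamma\sigma)^T.$$
So $\alpha=1$ in (8), and the first inner iterate is $\mathbf c^*$. It is accepted, since its residual has norm $\sqrt2\,t$ while $\|\mathbf s^0\|\asymp\sqrt t$.

By Lemmas 1 and 3, $\mathbf s^1\ne\mathbf 0$, so (1) forces $\mathbf c^2\ne\mathbf c^1=\mathbf c^*$. Thus, with QMR or GMRES, no estimate $\epsilon_{k+1}\le C\epsilon_k$ holds for all $k$ and all starting points near $\mathbf c^*$.

## 5 The Exact Method

We measure a problem by
$$\kappa=\|J_*^{-1}\|,\qquad a=\max_{\|\mathbf v\|=1}\|B(\mathbf v)\|_F,\qquad g=\min_i(\lambda_{i+1}-\lambda_i).$$
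Note that $\|J_*\|\le a$. In this section, $C$ denotes positive absolute constants. With $\Delta_{ij}=|\lambda_i-\lambda_j|$, (5) gives
$$|d_i(X)|\le\sum_{j\ne i}[X,\Lambda]_{ij}^2/\Delta_{ij}.\tag{12}$$

Newton's method uses the exact eigenvectors of $A(\mathbf c^k)$ as $P_k$, so that (3) holds at every step. By (4) and (12), it has $Q_2\le\kappa a^2/g$. In Algorithm I, (7) contains the additional term $\operatorname{off}S(X_k)$, whereas $\mathbf e^{k+1}$ records only the diagonal of $S(X_k)$. We must compare the two.

### 5.1 Preliminary Lemmas

**Lemma 4** *Let $X$ be skew-symmetric and $F=\max_m\sum_{i\le m}d_i(X)$. Then for every $i$,*
$$\sum_{j\ne i}S(X)_{ij}^2/\Delta_{ij}\le CF^2/g.$$

**Proof:** Put $Z_{lj}=|X_{lj}|\Delta_{lj}^{1/2}$. By (6),
$$\sum_{l\le m<j}Z_{lj}^2\le F\quad\text{for all }m,\qquad\text{and hence}\qquad \sum_lZ_{il}^2\le2F.\tag{13}$$
For distinct $i,l,j$, the three distances between $\lambda_i,\lambda_l,\lambda_j$ have the form $p\le q\le p+q$. Therefore
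$$\frac{\Delta_{il}+\Delta_{lj}}{(\Delta_{il}\Delta_{lj}\Delta_{ij})^{1/2}}\le\frac3{\sqrt p}.$$
Fix $i$ and let $t_{lj}=\min\{|l-i|,|j-i|\}$. Then $p\ge g\min\{|l-j|,t_{lj}\}$. By (5),
$$\frac{|S(X)_{ij}|}{\Delta_{ij}^{1/2}}\le\frac{3(\alpha_j+\gamma_j)}{2\sqrt g},\qquad \alpha_j=\sum_{l\ne j}\frac{Z_{il}Z_{lj}}{|l-j|^{1/2}},\qquad \gamma_j=\sum_{l:\,1\le t_{lj}\le|l-j|}\frac{Z_{il}Z_{lj}}{t_{lj}^{1/2}}.$$
It suffices to bound $\sum_j\alpha_j^2$ and $\sum_j\gamma_j^2$ by $CF^2$.

Let $W_{lj}=Z_{lj}|l-j|^{-1/2}$ for $l\ne j$, and $W_{ll}=0$. A pair $l<j$ satisfies $l\le m<j$ for exactly $j-l$ integers $m$. For a unit vector $\mathbf x$, the Cauchy–Schwarz inequality and (13) give
$$|\mathbf x^TW\mathbf x|\le2\sum_m\sum_{l\le m<j}\frac{Z_{lj}|x_lx_j|}{(j-l)^{3/2}}\le2\sqrt F\sum_m\Big(\sum_{l\le m<j}\frac{x_l^2x_j^2}{(j-l)^3}\Big)^{1/2}.$$
Here $j-l$ exceeds both $|m+\frac12-l|$ and $|m+\frac12-j|$. The last square root is thus at most $\sum_lx_l^2|m+\frac12-l|^{-3/2}$. Summing over $m$ gives $\|W\|\le C\sqrt F$, and so $\sum_j\alpha_j^2\le2F\|W\|^2\le CF^2$.

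Next let $l<j$ and $1\le t_{lj}\le j-l$. Consider the $t_{lj}$ half-integers in $(l,j)$ nearest to an endpoint at distance $t_{lj}$ from $i$. They all lie within $2t_{lj}$ of $i$. Hence
$$\frac1{t_{lj}}\le4\sum_{m=l}^{j-1}(m+\tfrac12-i)^{-2}.$$
By the Cauchy–Schwarz inequality and (13),
$$\sum_j\gamma_j^2\le2F\sum_{l,j:\,1\le t_{lj}\le|l-j|}\frac{Z_{lj}^2}{t_{lj}}\le16F\sum_m(m+\tfrac12-i)^{-2}\sum_{l\le m<j}Z_{lj}^2\le CF^2.\qquad\square$$

The next lemma turns an invariant direction of the leading term of a map into an actual orbit. Its proof is the standard Lyapunov–Perron construction of a stable manifold; see [9] for the general theory.

**Lemma 5** *Let $\Psi(X)=\Psi_4(X)+O(\|X\|^5)$ be an analytic map of a Euclidean space, defined near $0$. Suppose that $\Psi_4$ is homogeneous of degree 4 and $\Psi_4(U)=U\ne0$. Then every neighborhood of $0$ contains an orbit of $\Psi$ of the form $t_j(U+o(1))$, with $0\ne t_j\to0$.*

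**Proof:** Write $X=t(U+\eta)$ with $\eta\perp U$. The function $t^{-4}\Psi(X)$ is analytic in $z=(t,\eta)$ and equals $U$ at $z=0$. In these coordinates, $\Psi$ is therefore an analytic map $z\mapsto Lz+R(z)$, with $L$ linear and $R(z)=O(\|z\|^2)$. Its first component is $t^4(1+O(\|z\|))$, so the range of $L$ lies in $\{t=0\}$.

Let $\Pi_0$ be the spectral projector of $L$ for the eigenvalue 0, and let $\Pi_1=I-\Pi_0$. Then $L$ is invertible on the range of $\Pi_1$, which lies in $\{t=0\}$. Hence the range of $\Pi_0$ contains arbitrarily small vectors $\xi$ with nonzero first component.

Choose $\theta\in(0,1)$ below the moduli of all nonzero eigenvalues of $L$, and consider
$$z_j=L^j\xi+\sum_{i<j}L^{j-1-i}\Pi_0R(z_i)-\sum_{i\ge j}L^{j-1-i}\Pi_1R(z_i),\qquad j\ge0.$$
In the norm $\sup_j\theta^{-j}\|z_j\|$, both sums are bounded linear operators applied to $\{R(z_i)\}$. Since $R'(0)=0$, the right-hand side is a contraction of a ball of radius $O(\|\xi\|)$ when $\xi$ is small. Its fixed point satisfies $z_{j+1}=Lz_j+R(z_j)$ and tends to 0. As $z_0-\xi$ lies in the range of $\Pi_1$, we have $t_0\ne0$. Then $t_j\ne0$ for all $j$. □

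### 5.2 Quotient Factor of Algorithm I

**Theorem 4** *There is an absolute constant $C$ with the following properties.*

*(a) Whenever Algorithm I converges to $\mathbf c^*$ with $X_k\to0$, in particular for all $\mathbf c^0$ near $\mathbf c^*$,*
$$Q_2\le Cn^{3/2}\kappa a^2/g.$$

*(b) For every $n\ge C$, there are an IEP with $\kappa=g=1$ and $a\le C$, and a starting point, for which Algorithm I converges in this way and*
$$Q_2\ge n^{3/2}/C.$$

**Proof:** (a) By (4) and Lemma 1,
$$\mathbf e^{k+1}=-J_*^{-1}\mathbf d(X_k)+O(\|X_k\|^3),\qquad \epsilon_{k+1}\asymp\|X_k\|^2.\tag{14}$$
If some $X_k$ vanishes, then $Q_2=0$. Otherwise, the remainder in (7) is $o(\epsilon_{k+1})$. The number $F$ of Lemma 4 for $X_k$ satisfies
$$F\le\sqrt n\,\|\mathbf d(X_k)\|\le\sqrt n\,a\,\epsilon_{k+1}(1+o(1)).$$
By (7), (12) and Lemma 4,
$$|d_i(X_{k+1})|\le\frac2g\sum_jB(\mathbf e^{k+1})_{ij}^2+\frac{Cna^2}g\epsilon_{k+1}^2+o(\epsilon_{k+1}^2).$$
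Thus $\|\mathbf d(X_{k+1})\|\le(Cn^{3/2}a^2/g+o(1))\epsilon_{k+1}^2$. Applying (14) at the next index proves (a).

(b) We construct two directions $U,V$ with $\mathbf d(U)$ small and $\mathbf d(V)$ large, and then a problem on which $X_k$ alternates between them.

*The directions.* Let the gaps $g_m=\lambda_{m+1}-\lambda_m$ equal 2 when $3\mid m$, and 1 otherwise. Put $F_m=\min\{m,n-m\}/n$. Let $U$ be skew-symmetric and tridiagonal, with $U_{m,m+1}=(F_m/g_m)^{1/2}$. By (5),
$$d_i(U)=F_i-F_{i-1},\qquad 0<\|\mathbf d(U)\|\le n^{-1/2}.\tag{15}$$

Define the skew-symmetric matrix $V$ by $[V,\Lambda]=\operatorname{off}S(U)$. Above the diagonal, $S(U)$ vanishes except for the entries
$$S(U)_{m,m+2}=\tfrac12U_{m,m+1}U_{m+1,m+2}(g_{m+1}-g_m).$$
Hence $d_i(V)=E_i-E_{i-2}$, where $E_m=F_mF_{m+1}/24$ if $1\le m\le n-2$ and $m\not\equiv1\pmod3$, and $E_m=0$ otherwise.

For every multiple $i$ of 3 in $[n/4,n/2-1]$, it follows that
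$$d_i(U)=d_{i+1}(U),\qquad d_i(V)-d_{i+1}(V)\ge1/384.$$
There are at least $n/C$ such indices. Form the vector with entries $1,-1$ at each such pair $i,i+1$ and zeros elsewhere, and divide it by its inner product with $\mathbf d(V)$. Writing $\mathbf 1$ for the vector of ones, we obtain $\mathbf y$ with
$$\mathbf y^T\mathbf 1=\mathbf y^T\mathbf d(U)=0,\qquad \mathbf y^T\mathbf d(V)=1,\qquad \|\mathbf y\|\le Cn^{-1/2}.\tag{16}$$
In particular, $\|\mathbf d(V)\|\ge\sqrt n/C$.

*The problem.* Let $G=\operatorname{off}S(V)-[U,\Lambda]$. Its bandwidth and entries are bounded by absolute constants, so $\|G\|_F\le C\sqrt n$. Define
$$A(\mathbf c)=\Lambda+\operatorname{diag}(\mathbf c)+(\mathbf y^T\mathbf c)G+n^{-1/2}(\mathbf 1^T\mathbf c)H.$$
Here $H$ is a symmetric matrix with zero diagonal and $\|H\|_F=1$, to be chosen last. For any such $H$, we have $\mathbf c^*=\mathbf 0$, $J_*=I$, $g=1$ and $a\le C$.

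*The orbit.* Adding the rows of the Jacobian equation gives $\operatorname{tr}A(\mathbf c^{k+1})=\operatorname{tr}\Lambda$, that is, $\mathbf 1^T\mathbf c^{k+1}=0$. Near zero, Algorithm I is therefore an analytic iteration $X_{k+1}=\Phi(X_k)$ that does not depend on $H$. By (7) and (14), $\Phi(X)=\Phi_2(X)+O(\|X\|^3)$, where
$$[\Phi_2(X),\Lambda]=\operatorname{off}S(X)-(\mathbf y^T\mathbf d(X))G.$$
By (16), $\Phi_2(U)=V$ and $\Phi_2(V)=U$. Lemma 5, applied to $\Phi\circ\Phi$, provides an arbitrarily small $X_0\neq0$ for which
$$X_{2j}=t_j(U+o(1)),\qquad X_{2j+1}=t_j^2(V+o(1)),\qquad 0\ne t_j\to0.$$
From (14), (15) and (16),
$$\lim_{j\to\infty}\frac{\epsilon_{2j+2}}{\epsilon_{2j+1}^2}=\frac{\|\mathbf d(V)\|}{\|\mathbf d(U)\|^2}\ge\frac{n^{3/2}}C.$$

*The starting point.* It remains to obtain this $X_0$ from Step 1 of the algorithm. Put
$$M=\exp(X_0)\Lambda\exp(-X_0),\qquad \mathbf b=\operatorname{dg}M-\boldsymbol\lambda,\qquad R=\operatorname{off}M-(\mathbf y^T\mathbf b)G.$$
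Then $\mathbf 1^T\mathbf b=0$, and $R=[X_0,\Lambda]+O(\|X_0\|^2)$ is nonzero. Choose
$$H=R/\|R\|_F,\qquad \tau=n^{-1/2}\|R\|_F,\qquad \mathbf c^0=\mathbf b+\tau\mathbf 1.$$
By (16), $A(\mathbf c^0)=M+\tau I$. Its ordered eigenvectors are the columns of $\exp(X_0)$, as required. □
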